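# Less Calculus is More: A Short Proof of the Rank Bound for Maximal Coding Rate Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal Coding Rate Reduction (MCR²) is valued as a learning objective because its optimal representations can be described geometrically. Zhou, Lanfranchi and Yang recently gave such a description: the classes are orthogonal, the coding precision bounds the rank of each class, and all but one of the nonzero singular values of a class coincide. Their proof passes through a block determinant inequality, KKT conditions and a second-order case analysis. We obtain the result from Hadamard's inequality and the sign of one derivative. The argument also shows that the exceptional singular value never occurs when the classes are orthogonal.

The original proof tacitly assumes that the class ranks sum to at most the feature dimension. We show by example that orthogonality can fail without this assumption. One further lemma proves that the other two conclusions hold without it.

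## 1 Introduction

A learning objective is easier to interpret when its maximisers are known. For MCR², Yu et al. [2] described the maximisers under prescribed rank constraints. Zhou, Lanfranchi and Yang [1] dropped those constraints and found that the coding precision itself limits the rank of every class. This theorem is the basis of their method, *SiMCoding*.

However, the proof in [1], which follows that of [2], takes several pages. It optimises over all the singular values of a class at once. KKT conditions leave two possible positive values, a second-order condition controls the multiplicity of the smaller one, and an auxiliary optimisation problem treats the rank.

Our starting point is to vary only two squared singular values, fixing their sum and using their *product* as the variable. The objective first decreases and then increases in this product, so its maximum is at an endpoint. Either one of the two values vanishes, or they are equal and exceed an explicit threshold. Their equality describes the spectrum, and the threshold bounds the rank.

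This paper makes three contributions.

- We prove the theorem of [1], in every case in which its conclusion can hold, from two elementary lemmas of a few lines each. This proof uses no multipliers or second-order conditions, and it shows that all nonzero singular values of a class are equal.
- We give an instance with balanced classes in which no optimal solution has orthogonal classes. The tacit dimension assumption of [1] therefore cannot be deleted.
- We extend the rank bound and the singular-value patterns to optimal solutions that violate this assumption, which the original proof does not reach.

## 2 Method

### 2.1 Preliminary

Consider $K\ge2$ classes of sizes $m_i\ge1$, and put $m=\sum_i m_i$. A representation is a matrix $Z=[Z_1,\dots,Z_K]$ with $Z_i\in\mathbb R^{d\times m_i}$. For a coding precision $\epsilon>0$, the MCR² problem is

$$
\max_Z\ \underbrace{\frac12\log\det\Big(I+\frac{d}{m\epsilon^2}ZZ^\top\Big)}_{\text{expansion}}-\underbrace{\sum_{i=1}^K\frac{m_i}{2m}\log\det\Big(I+\frac{d}{m_i\epsilon^2}Z_iZ_i^\top\Big)}_{\text{compression}}
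\quad\text{s.t.}\quad\|Z_i\|_F^2=m_i. \tag{1}
$$

Throughout, $Z^*$ is an arbitrary optimal solution, and

$$
p_i=\frac{m_i}{m}\in(0,1),\qquad d_i=\operatorname{rank}Z_i^*,\qquad d_i^\star=\sqrt{p_i}\,\frac d{\epsilon^2}.
$$

Theorems 1 and 2 of [1] assert that the classes of $Z^*$ are orthogonal, that $d_i\le d_i^\star$, and that the $d_i-1$ largest singular values of $Z_i^*$ agree. Three conditions are implicit in this statement. One needs $K\ge2$, since the objective vanishes identically when $K=1$. The rank bound needs $d_i^\star\ge1$, since $Z_i^*\ne0$. Finally, orthogonality needs

$$
d_1+\dots+d_K\le d. \tag{2}
$$

The proof in [1] uses (2) when it chooses matrices $U_i'\in\mathbb R^{d\times d_i}$ whose columns are jointly orthonormal.

### 2.2 Definition of Column Energy and Geometrical Interpretation

Choose orthogonal matrices $V_i$ that diagonalise $(Z_i^*)^\top Z_i^*$, and set

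$$
W_i=\sqrt\alpha\,Z_i^*V_i,\qquad \alpha=\frac d{m\epsilon^2}.
$$

Since $W_iW_i^\top=\alpha Z_i^*(Z_i^*)^\top$, the matrix $W=[W_1,\dots,W_K]$ maximises the rescaled objective

$$
F(X)=\log\det(I+XX^\top)-\sum_{i}p_i\log\det\big(I+X_iX_i^\top/p_i\big)
\quad\text{s.t.}\quad\|X_i\|_F^2=\sqrt{p_i}\,d_i^\star. \tag{3}
$$

Call the squared length of a column its *energy*. The block $W_i$ has exactly $d_i$ nonzero columns. They form an orthogonal basis of the column space of $Z_i^*$, and their energies are $\alpha$ times its squared nonzero singular values.

A nonzero column is *private* if it is orthogonal to every other column of $W$, and *shared* otherwise.

The rank bound now has a simple meaning. Class $i$ has total energy $\sqrt{p_i}\,d_i^\star$, and dividing it among private columns pays only if each receives more than $\sqrt{p_i}$.

### 2.3 Structure of the Optimal Representation

**Theorem 1.** *Every optimal solution of (1) has the following properties.*

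- ***Discriminativeness:*** *The classes are mutually orthogonal if and only if (2) holds. In that case, all nonzero singular values of each $Z_i^*$ are equal.*
- ***Bounded dimensionality:*** *Whether or not (2) holds, each class has $d_i=1$ or $d_i<d_i^\star$, and its $d_i-1$ largest singular values are equal. In particular, $d_i\le d_i^\star$ whenever $d_i^\star\ge1$.*

Appendix B gives the detailed statement and its proof.

**Checking the dimension condition.** Because the rank bound does not depend on (2), it yields a sufficient condition for (2) in terms of the parameters alone:

$$
\sum_i\max\{1,\lceil d_i^\star\rceil-1\}\le d.
$$

For balanced classes, the precision $\epsilon^2=d/(3\sqrt K)$ recommended in [1] gives $d_i^\star=3$, and hence $d_i\le2$. All optimal solutions then have orthogonal classes as soon as $d\ge2K$.

## 3 An Exact Example

We show that (2) can fail even for balanced classes with $d>K$ and $d_i^\star>1$.

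**Setup.** Take $K=100$, $d=101$, $m_i=2$ and $\epsilon^2=101/600$. Then $p_i=1/100$ and $d_i^\star=60$, and each class in (3) has total energy $6$.

**Orthogonal classes.** If the classes of a feasible $X$ are orthogonal, at most one has rank two and the others have rank one. A class of rank one contributes the factor $7$ to $\det(I+XX^\top)$, and a class of rank two contributes at most $4^2$. Each compression determinant is at least $1+600$. Hence

$$
F(X)\le\log(112\cdot7^{98})-\log601.
$$

**A better representation.** Using the standard basis of $\mathbb R^{101}$, let

$$
X_1=[2e_1,\sqrt2e_3],\qquad X_2=[2e_2,\sqrt2e_3],\qquad X_i=[\sqrt6e_{i+1},0]\quad(3\le i\le100).
$$

Here $\det(I+XX^\top)=125\cdot7^{98}$. The value $F(X)$ exceeds the preceding bound by

$$
\log\frac{125}{112}-\frac1{50}\log\frac{401\cdot201}{601}>\frac{13}{125}-\frac5{50}>0,
$$

where we used $\log z\ge1-1/z$ and $401\cdot201/601<135<e^5$. Thus no optimal solution has orthogonal classes.

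**Unequal singular values.** Every optimal $W$ in this example therefore has a shared column. By Lemma 3 below, its energy is less than $\lambda_{\min}(WW^\top)\le600/101<6$. Its class must have a second nonzero column, which by the same lemma is private and has larger energy. So the number $d_i-1$ in the second part of Theorem 1 cannot be replaced by $d_i$.

## 4 Conclusion

The theorem behind *SiMCoding* follows from two operations on columns: making them orthogonal, and transferring energy between two of them. When the class subspaces fit in the feature space, they are orthogonal and have flat spectra. Otherwise each class shares at most its weakest direction, and the rank bound persists.

# Appendix

Appendix A discusses earlier results and the ideas borrowed from them. Appendix B contains the proofs.

## A Related Work

### A.1 Optimal Solutions of Maximal Coding Rate Reduction

Yu et al. [2] and Chan et al. [3] study (1) under rank constraints whose sum is at most $d$. Their description allows one exceptional singular value per class, as does the recent account in [4, Theorem 4.2]. The bound $d_i\le d_i^\star$ is due to Zhou et al. [1]. Our orthogonality step is a column-by-column version of the replacement argument in [2]. The main simplification is Lemma 2, which replaces Lemmas 4 and 5 of [1] and the reduction leading to them. Fixing a sum and varying a product is a classical device for symmetric inequalities.

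Wang et al. [5] obtain orthogonal classes and flat spectra when a penalty replaces the norm constraints, and [6] proves error bounds for that penalised problem. The transfer to (1) in [5, Proposition 1] requires balanced classes and very small $\epsilon$, so it does not give Theorem 1.

### A.2 Vectors of Prescribed Lengths

Optimal systems of vectors with prescribed lengths are known to split into long orthogonal vectors and a tight frame for the remaining space. See [7] for the log-determinant and [8] for the frame potential. Step 1 of Lemma 3 reproves the part we need, using the perturbation of Benedetto and Fickus [9] as presented by Ambrus [10]. Step 2 uses plane rotations of the kind familiar from proofs of the Schur–Horn theorem. None of these results is assumed below.

## B Proof of the Structure Theorem

**Notations.** We keep the maximiser $W$ of (3) from Section 2.2. Its columns are denoted by $w_k$, and $S=WW^\top$.

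### B.1 Preliminaries

We include the standard proof of Hadamard's inequality, in the form that we use.

**Lemma 1** (Hadamard). *A real matrix $X$ with columns $x_1,\dots,x_n$ satisfies*

$$
\det(I+XX^\top)\le\prod_k(1+\|x_k\|^2),
$$

*with equality exactly when its columns are pairwise orthogonal.*

*Proof.* The left side equals $\det G$, where $G=I+X^\top X$. The right side equals $\det D$, where $D$ is the diagonal part of $G$. The positive definite matrix $D^{-1/2}GD^{-1/2}$ has trace $n$. By the AM–GM inequality its determinant is at most $1$, with equality exactly when all its eigenvalues are $1$, that is, when $G=D$. ∎

### B.2 Properties of the Optimal Solutions

Orthogonal classes necessarily satisfy (2), so Theorem 1 follows from the next statement.

**Theorem 2.** *Let $K\ge2$, and let $Z^*$ be any optimal solution of (1).*

**(a)** *Suppose that (2) holds. Then $(Z_i^*)^\top Z_j^*=0$ for $i\ne j$, all nonzero singular values of $Z_i^*$ equal $\sqrt{m_i/d_i}$, and $d_i=1$ or $d_i<d_i^\star$.*

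**(b)** *Without assuming (2), one still has $d_i=1$ or $d_i<d_i^\star$. The nonzero singular values of $Z_i^*$ either all equal $\sqrt{m_i/d_i}$, or consist of $d_i-1$ copies of $\sigma_H$ and one copy of $\sigma_L$, where*

$$
0<\sigma_L<\sqrt{\frac{m_i}{d_i}}<\sigma_H<\sqrt{\frac{m_i}{d_i-1}}.
$$

Part (a) already covers every solution for which the conclusion of [1, Theorem 2] can hold. Part (b) is the extension to the remaining solutions.

### B.3 Proof of Main Results

**Lemma 2** (Energy transfer). *Any two private columns of class $i$ have the same energy, and this energy exceeds $\sqrt{p_i}$.*

*Proof.* Write $p=p_i$. Rescale the two columns so that their energies $x,y\ge0$ keep the same sum $s$. This preserves feasibility, and $q=xy$ ranges over $[0,s^2/4]$.

Being private, the two columns contribute the factor $(1+x)(1+y)$ to the expansion determinant, and the factor $(1+x/p)(1+y/p)$ to the compression determinant of their class. Up to an additive constant, $F$ therefore equals

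$$
h(q)=\log(1+s+q)-p\log(p^2+ps+q),
\qquad\text{with}\qquad
h'(q)=\frac{(1-p)(q-p)}{(1+s+q)(p^2+ps+q)}.
$$

So $h$ strictly decreases on $[0,p]$ and strictly increases afterwards. The original value of $q$ is positive and maximises $h$ on $[0,s^2/4]$. It must therefore exceed $p$ and equal $s^2/4$, which means $x=y>\sqrt p$. ∎

*Proof of Theorem 2(a).* By (2), $W$ has at most $d$ nonzero columns. Place them on distinct coordinate axes, keeping their lengths. This preserves the constraints and the compression term. By Lemma 1, it strictly increases the expansion term unless the columns were already orthogonal. Hence all nonzero columns of $W$ are private, and the classes are orthogonal.

If $d_i\ge2$, Lemma 2 shows that the $d_i$ positive energies of class $i$ are equal and exceed $\sqrt{p_i}$. Their sum is $\sqrt{p_i}\,d_i^\star$, so $d_i<d_i^\star$. For every $d_i\ge1$, the constraint $\|Z_i^*\|_F^2=m_i$ fixes the common singular value at $\sqrt{m_i/d_i}$. ∎

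### B.4 Extension Beyond the Dimension Condition

We no longer assume (2), so shared columns may be present. Lemma 2 did not use (2) and remains available.

**Lemma 3** (Shared columns). *Shared columns have energy less than $\lambda_{\min}(S)$, and private columns have energy at least $\lambda_{\min}(S)$. Each class has at most one shared column.*

*Proof.* Define

$$
\Phi(X)=\log\det(I+XX^\top)-\sum_i\ \sum_{k\text{ in class }i}p_i\log\big(1+\|x_k\|^2/p_i\big).
$$

By Lemma 1, every feasible $X$ satisfies

$$
\Phi(X)\le F(X)\le F(W)=\Phi(W). \tag{4}
$$

Thus $W$ maximises $\Phi$. By the equality case of Lemma 1, *every maximiser of $\Phi$ has orthogonal columns within each class*.

*Step 1: shared columns are eigenvectors for $\lambda_{\min}(S)$.* Turning a nonzero column $w_k$ affects only the first term of $\Phi$. The gradient $2(I+S)^{-1}w_k$ of that term must therefore be parallel to $w_k$, so $w_k$ is an eigenvector of $S$.

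Let $u$ be a shared column, with eigenvalue $\lambda$. The identity $\sum_k\langle w_k,u\rangle w_k-\lambda u=0$ is a linear relation $\sum_kc_kw_k=0$. It is nontrivial because $u$ is shared. It involves only columns that are not orthogonal to $u$, and these all have eigenvalue $\lambda$.

Suppose that $S$ has a unit eigenvector $e$ with eigenvalue $\mu<\lambda$. For small $t$, replace each column with $c_k\ne0$ by

$$
\sqrt{1-t^2c_k^2/\|w_k\|^2}\;w_k+tc_ke.
$$

Lengths are preserved because $e\perp w_k$. The relation cancels the terms linear in $t$, so $S$ changes by

$$
t^2\sum_{k:\,c_k\neq0}c_k^2\Big(ee^\top-\frac{w_kw_k^\top}{\|w_k\|^2}\Big)+O(t^3).
$$

Taking the trace against $(I+S)^{-1}$, we find that $\Phi$ changes by

$$
t^2\Big(\frac1{1+\mu}-\frac1{1+\lambda}\Big)\sum_kc_k^2+O(t^3).
$$

This is positive for small $t\ne0$, contradicting (4). Hence $\lambda=\lambda_{\min}(S)$.

Since $\lambda\|u\|^2=\sum_k\langle w_k,u\rangle^2>\|u\|^4$, the energy of $u$ is less than $\lambda_{\min}(S)$. The energy of a private column is itself an eigenvalue of $S$, so it is at least $\lambda_{\min}(S)$.

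*Step 2: no class has two shared columns.* Suppose that $u,v$ are shared columns of class $i$, with energies $x,y$. Rescale them to energies $x+t,y-t$. By Step 1 they have the same eigenvalue, so the first term of $\Phi$ is stationary at $t=0$. The second term must then be stationary too. This gives $p_i/(p_i+x)=p_i/(p_i+y)$, so $x=y$.

To *mix* two columns $a,b$ is to replace them by

$$
a\cos\theta+b\sin\theta,\qquad -a\sin\theta+b\cos\theta.
$$

Mixing preserves $S$ and the sum of the two energies. Since $u,v$ are orthogonal and of equal length, mixing them merely rotates the pair in its plane, preserving feasibility and $\Phi$. Some column $w$ of another class has nonzero projection onto this plane. After such a rotation, we may thus assume that $w$ is orthogonal to neither $u$ nor $v$.

Now mix $u$ and $w$ through an angle $\theta\in(0,\pi)$. The energy of $u$ changes by

$$
\sin^2\theta\,\big(2\langle u,w\rangle\cot\theta+\|w\|^2-\|u\|^2\big),
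$$

and we can choose $\theta$ to make this zero. Then $S$ and all energies are unchanged, so the new matrix maximises $\Phi$. However, two of its columns in class $i$ have inner product $\sin\theta\,\langle w,v\rangle\ne0$. This contradicts the observation after (4). ∎

*Proof of Theorem 2(b).* The case $d_i=1$ is immediate, so let $d_i\ge2$ and $p=p_i$. By Lemmas 2 and 3, the nonzero columns of class $i$ consist of $d_i-1$ private columns of a common energy $x$ and one further column $v$ of energy $y\le x$. Together with $\|Z_i^*\|_F^2=m_i$, this gives the two singular-value patterns.

For the rank bound, let $u$ be one of those $d_i-1$ columns, and put

$$
B=I+S-uu^\top-vv^\top\succeq I,\qquad \nu=\frac{v^\top B^{-1}v}{\|v\|^2}\in(0,1].
$$

Transfer energy between $u$ and $v$ as in Lemma 2. Since $Bu=u$ and $u\perp v$, the expansion determinant is $(1+x)(1+\nu y)\det B$. Up to an additive constant, $F$ therefore equals

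$$
h(xy)+\log\frac{1+\nu y}{1+y}.
$$

The last term is nonpositive and vanishes at $y=0$. If the original energies satisfied $xy\le p$, moving all their energy to $u$ would strictly increase $F$. Hence $xy>p$, which gives $x>\sqrt p$ and $x+y>2\sqrt p$. It follows that

$$
\sqrt p\,d_i^\star=(d_i-2)x+(x+y)>d_i\sqrt p,
$$

and so $d_i<d_i^\star$. ∎
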